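\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When is a hierarchy of discontinuous Galerkin discretizations a nested conforming Galerkin hierarchy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With classical interpolation, Galerkin coarsening doubles the penalty of a discontinuous Galerkin (DG) discretization. Gander and Lucero Lorca asked how a discontinuous interpolation changes the Galerkin coarse operator. We show that it can make this operator equal to the rediscretized one. We consider the Dirichlet problem for the Poisson equation on a convex polytope in dimension $d\ge2$, uniform refinements of an unstructured mesh, and any polynomial degree. For every stable method built from the symmetric interior penalty consistency terms and a local jump stabilization, we construct interpolation operators with uniformly bounded stencils such that $P_k^\top A_{k+1}P_k=A_k$ on all levels. Their products converge, which shows that the DG matrices are exactly the stiffness matrices of nested subspaces of $H^1_0$ with locally supported bases. The associated V-cycle converges uniformly. The same holds on nonconvex domains for the interior penalty method with a large penalty, on triangles for every degree, and on tetrahedra and parallelotopes for degree at least two. On every nonconvex polygon, however, there is a stable family of piecewise linear methods that admits no exact, second order accurate interpolation.
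\end{abstract}

\section{Exact Interpolation for a Model Problem and on General Meshes}

In a Galerkin multigrid method, the interpolation operator carries corrections to the fine mesh and also determines the coarse matrix. For nested conforming finite elements, this matrix is the one obtained by discretizing on the coarse mesh. For DG discretizations with classical interpolation it is not. The penalty doubles with every coarsening \cite{GL20}, and convergence with these inherited operators deteriorates with the number of levels \cite{ASV}.

There are several ways around this. One can rediscretize and give up the Galerkin relation, which leads to a theory for the variable V-cycle \cite{GK} or for sufficiently many smoothing steps \cite{BZ,ASV}. One can coarsen the parts of the operator separately, rescaling the stabilization \cite{BCB} or treating gradient, divergence and penalty one by one \cite{FRS}. One can also leave the DG spaces and use continuous coarse spaces \cite{DLVZ,FMWK}. Gander and Lucero Lorca \cite{GL21} changed the interpolation instead. They optimized a discontinuity parameter for a two-level method in 1D, and left open what such an interpolation does to the Galerkin coarse operator.

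Could an interpolation undo the growth of the penalty completely? We call an interpolation \emph{exact} if its Galerkin coarse operator is the rediscretized DG operator. An interpolation that acts cell by cell and preserves constants, like the one in \cite{GL21}, is never exact at a fixed penalty: it leaves the indicator function of a cell unchanged, and the energy of that function doubles. For linear elements on triangles, an interpolation into continuous functions is not exact either, because the continuous fine space has smaller dimension than the coarse DG space. We therefore look for interpolations that couple neighboring cells and retain discontinuities.

\subsection*{The model problem}

Consider the symmetric interior penalty (SIPG) method \cite{Arnold} with linear elements and penalty $\delta_0$ on a uniform periodic 1D mesh, as in \cite{GL21}. The block with entries $c$ and $1-c$ is placed there at the new nodes. We place it at the old ones. Let $P$ be linear interpolation in each coarse cell, followed by
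\[
\begin{pmatrix}u^-\\u^+\end{pmatrix}\mapsto
\begin{pmatrix}c&1-c\\1-c&c\end{pmatrix}\begin{pmatrix}u^-\\u^+\end{pmatrix}
\]
for the left and right values $u^-,u^+$ at every coarse node.

\begin{proposition}
The Galerkin coarse operator of $P$ is the SIPG operator on the coarse mesh with penalty $1+(2c-1)^2(2\delta_0-1)$. For $\delta_0\ge1$, the interpolation is thus exact if
\[
c=\frac12+\frac12\sqrt{\frac{\delta_0-1}{2\delta_0-1}} .
\]
\end{proposition}

\begin{proof}
Let $m_j=(u^-+u^+)/2$ and $s_j=u^--u^+$ at node $j$. The increment of $u$ over a cell is $t_j=m_{j+1}-m_j+(s_j+s_{j+1})/2$, and the SIPG energy $a_h(u)$ satisfies
\[
h\,a_h(u)=\sum_j\bigl(t_j^2-t_j(s_j+s_{j+1})+\delta_0s_j^2\bigr)
=\sum_j\Bigl((m_{j+1}-m_j)^2+\tfrac14(s_{j+1}-s_j)^2+(\delta_0-1)s_j^2\Bigr).
\]
Now let $m_j,s_j$ belong to a coarse function $v$, and put $\kappa=2c-1$. At the old nodes, $Pv$ has mean $m_j$ and jump $\kappa s_j$. At the new nodes, it has mean $\frac12(m_j+m_{j+1})+\frac14(s_{j+1}-s_j)$ and no jump. Substituting gives
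\[
2h\,a_h(Pv)=\sum_j\Bigl((m_{j+1}-m_j)^2+\tfrac14(s_{j+1}-s_j)^2+\kappa^2(2\delta_0-1)s_j^2\Bigr).\qedhere
\]
\end{proof}

Does this survive in higher dimensions, on unstructured meshes and in domains with corners, where Fourier analysis is not available?

\subsection*{General meshes}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, on which we consider $-\Delta u=f$ with $u=0$ on $\partial\Omega$. Let $\T_0$ be a face-to-face mesh of simplices or of parallelotopes. We obtain $\T_{k+1}$ from $\T_k$ by regular subdivision of each cell into $2^d$ children, using Freudenthal's rule for simplices \cite{Bey}. The meshes are then face-to-face, shape regular and quasi-uniform, with size comparable to $h_k=2^{-k}$. Each cell, with all its descendants, is an affine image of one reference cell with its descendants.

Let $V_k$ be the discontinuous piecewise polynomials of degree $p\ge1$ on $\T_k$ (mapped $\mathbb Q_p$ on parallelotopes), and let $V_k^c=V_k\cap H^1_0(\Omega)$. Derivatives are taken cell by cell. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\ip\cdot\cdot$ for integration over all faces. Jumps $[\cdot]$ and averages $\{\cdot\}$ are as in \cite{ABCM}, and the normal jump $[\nabla v]$ is set to zero on $\partial\Omega$. We use
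\[
|v|_k^2=h_k^{-1}\ip{[v]}{[v]},\qquad \|v\|_k^2=\|\nabla v\|^2+|v|_k^2 ,
\]
and abbreviate $q(v)=q(v,v)$ for bilinear forms. The methods we study are
\begin{equation}\label{form}
a_k=a^\circ+\sum_{K\in\T_k}j_K,\qquad
a^\circ(v,w)=(\nabla v,\nabla w)-\ip{\{\nabla v\}}{[w]}-\ip{\{\nabla w\}}{[v]},
\end{equation}
with symmetric bilinear forms $j_K$. We call the family $(a_k)$ \emph{stable} if there are $\Lambda,\gamma>0$ such that, for all $k$ and all $v,w\in V_k$,
\begin{equation}\label{stable}
|j_K(v,w)|\le\Lambda h_k^{-1}\|[v]\|_{\partial K}\|[w]\|_{\partial K},\qquad a_k(v)\ge\gamma\|v\|_k^2 .
\end{equation}
The SIPG method is $a_k(v)=a^\circ(v)+\delta_0|v|_k^2$. The class also contains the second method of Bassi and Rebay and the local DG method with central fluxes \cite{ABCM}. The stabilization may vary from face to face and from level to level. Constants in $\lesssim$ and $\simeq$ may depend on $\T_0,p,\Lambda,\gamma$, but never on the level.

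A family of linear operators $T_k$ defined on $V_k$ is \emph{local} if the support of $T_kv$ lies within distance $rh_k$ of the support of $v$, with $r$ independent of $k$. Local interpolations thus have stencils of bounded size. We measure their accuracy with
\[
\eta_k(v)^2=\sum_{K\in\T_k}\eta_K(v)^2,\qquad
\eta_K(v)^2=h_k^2\|\Delta v\|_K^2+h_k\|[\nabla v]\|_{\partial K}^2+h_k^{-1}\|[v]\|_{\partial K}^2 ,
\]
and call $P_k:V_k\to V_{k+1}$ \emph{second order accurate} if $\|P_kv-v\|\lesssim h_k\eta_k(v)$. The right-hand side is $O(h_k^2)$ when $v$ is the $L^2$ projection of a function in $H^2\cap H^1_0$.

Let $A_k$ be the stiffness matrix of $a_k$ and $D_k$ its cell block diagonal. We fix $\alpha>0$ and $\bar\omega<2$ such that $\alpha A_k\le\bar\omega D_k$ for all $k$. This holds for all sufficiently small $\alpha$. The multilevel version of the preconditioner in \cite{GL21} is $M_0^{-1}=A_0^{-1}$ and, for $k\ge1$ and a residual $g$,
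\begin{enumerate}
\item smooth once, $x=\alpha D_k^{-1}g$,
\item correct, $M_k^{-1}g=x+P_{k-1}M_{k-1}^{-1}P_{k-1}^\top(g-A_kx)$.
\end{enumerate}

\begin{theorem}\label{main}
Assume one of the following.
\begin{itemize}
\item[(A)] $\Omega$ is convex, and $(a_k)$ is any stable family.
\item[(B)] $a_k$ is the SIPG form with $\delta_0\ge\delta_*$, where $\delta_*$ depends only on $\T_0$ and $p$. The cells are triangles, or they are tetrahedra or parallelotopes and $p\ge2$.
\end{itemize}
Then there are local operators $P_k:V_k\to V_{k+1}$ and $J_k:V_k\to H^1_0(\Omega)$, $k\ge0$, with the following properties.
\begin{itemize}
\item[(i)] $P_k$ is second order accurate and exact, $P_k^\top A_{k+1}P_k=A_k$.
\item[(ii)] $J_{k+1}P_k=J_k$, and for all $v,w\in V_k$,
\[
(\nabla J_kv,\nabla J_kw)=a_k(v,w),\qquad \|J_kv-v\|+h_k\|\nabla(J_kv-v)\|\lesssim h_k\eta_k(v).
\]
\item[(iii)] $\|I-M_L^{-1}A_L\|_{A_L}\le\rho$, with $\rho<1$ independent of $L$.
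\end{itemize}
In case (B), moreover, $P_kv=J_kv=v$ for all $v\in V_k^c$.
\end{theorem}

By (ii), the spaces $J_0V_0\subset J_1V_1\subset\dots\subset H^1_0(\Omega)$ are nested and have locally supported bases whose conforming stiffness matrices are the DG matrices, entry by entry. Only the load changes, from $(f,v)$ to $(f,J_kv)$. Since the stabilizations on different levels are unrelated, case (A) also answers the question of \cite{GL21}: on a convex domain, a suitable interpolation produces any prescribed stable operator of the form \eqref{form} as the Galerkin coarse operator. The geometric assumption in (A) cannot be dropped.

\begin{theorem}\label{corner}
Let $\Omega$ be a nonconvex Lipschitz polygon, $\T_0$ a triangulation and $p=1$. There is a stable family $(a_k)$ for which no second order accurate family $(P_k)$, local or not, satisfies $P_k^\top A_{k+1}P_k\le A_k$ for all $k$.
\end{theorem}

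For linear elements on triangles, the conclusion of Theorem~\ref{main} therefore holds for all stable families if and only if the polygon is convex.

The plan of the proof is borrowed from Nash's construction of isometric embeddings \cite{Nash}: we start from a map that loses energy, and restore the loss with oscillations in unused directions. Representing a stabilization as the energy of additional functions is also the idea behind virtual bubbles \cite{BBF} and liftings for mimetic schemes \cite{BLSS}. For DG methods, the closest construction we know is that of Veeser and Zanotti \cite{VZ}, which we adapt in case (B). Their local operator into $H^1_0$ conserves moments and is bounded, but does not preserve the energy. In a different direction, \cite{flat} obtains the Babu\v ska--Zl\'amal penalty method from a finite element scheme with flat elements.

\section{Study of the energy defect by local sums of squares}

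\subsection{Tools}

For families of quadratic forms on $V_k$, we write $q\succeq q'$ if $q-q'$ is a finite sum of positive semidefinite forms, each depending only on the values of $v$ in a ball of radius $rh_k$, with $r$ independent of $k$. Summing inequalities that hold on patches of diameter $O(h_k)$ gives such a relation. The relation is transitive, and it is preserved by addition and by substitution of a local operator. It is stronger than $q\ge q'$. The next lemma, a variant of IMS localization \cite{CFKS}, leads from the weaker relation to the stronger one.

\begin{lemma}\label{ims}
Suppose that $0\le q_k(v)\lesssim\|v\|^2$ on $V_k$, and that $q_k(v,w)=0$ whenever the supports of $v$ and $w$ are more than $rh_k$ apart. Then $q_k+\varepsilon\|\cdot\|^2\succeq0$ for every fixed $\varepsilon>0$.
\end{lemma}

\begin{proof}
Take a randomly shifted grid of cubes of side $Nh_k$, and group the cells by the cube containing their barycenter. Let $q'(v)$ be the expectation of the sum of $q_k$ over the restrictions of $v$ to the groups. Only finitely many groupings occur, so $q'\succeq0$. If $v_K$ is the restriction of $v$ to $K$, then
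\[
q_k(v)-q'(v)=\sum_{K,K'}\pi_{KK'}\,q_k(v_K,v_{K'}),
\]
where $\pi_{KK'}$ is the probability that $K$ and $K'$ are separated. Each cell interacts with boundedly many others, and $\pi_{KK'}\lesssim1/N$ for these pairs. Each term becomes nonnegative after adding $CN^{-1}(\|v_K\|^2+\|v_{K'}\|^2)$. It remains to take $N$ large.
\end{proof}

We fix an auxiliary SIPG form $b_k=a^\circ+\delta_b|\cdot|_k^2$, with $\delta_b$ so large that $b_k(v)\ge\frac12(\|\nabla v\|^2+\delta_b|v|_k^2)$ on $V_k$. Define $B_k:V_k\to V_k$ by $(B_kv,w)=b_k(v,w)$, and let $Q_k$ be the $L^2$ projection onto $V_k$. For $v\in V_k$, the value $a^\circ(v)$ is the same on all finer meshes, whereas
\begin{equation}\label{double}
|v|_{k+1}^2=2|v|_k^2,\qquad\text{and hence}\qquad b_{k+1}(v)\le3b_k(v).
\end{equation}
Integration by parts gives, for cellwise $H^2$ functions,
\begin{equation}\label{ibp}
a^\circ(v,e)=-(\Delta v,e)+\ip{[\nabla v]}{\{e\}}-\ip{\{\nabla e\}}{[v]} .
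\end{equation}
In particular, $b_k(\zeta,e)=(-\Delta\zeta,e)$ for $\zeta\in H^2\cap H^1_0$. With the scaled trace inequality, \eqref{ibp} yields
\begin{equation}\label{dual}
|b_k(v,e)|\lesssim\sum_K\eta_K(v)\bigl(h_k^{-1}\|e\|_K+h_k\|\nabla^2e\|_K\bigr).
\end{equation}
For $v,w\in V_k$, inverse inequalities and \eqref{stable} then give
\begin{equation}\label{inv}
h_k\|B_kv\|_K\lesssim\eta_K(v),\qquad |a_k(v,w)|\lesssim\eta_k(v)\,h_k^{-1}\|w\|,\qquad \eta_k(v)\lesssim\|v\|_k\lesssim h_k^{-1}\|v\| .
\end{equation}

\begin{lemma}\label{limit}
Let $v_n\in V_{k+n}$ satisfy $|v_n|_{k+n}+h_{k+n}^{-1}\|v_{n+1}-v_n\|\le\vartheta^n\mu$ for $n\ge0$, with a fixed $\vartheta<1$. Then $v_n$ converges in $L^2$ to some $u\in H^1_0(\Omega)$, and
\[
a_{k+n}(v_n)\to\|\nabla u\|^2,\qquad \|u-v_0\|+h_k\|\nabla(u-v_0)\|\lesssim h_k\mu .
\]
\end{lemma}

\begin{proof}
By the inverse inequality, $v_n$ and its cellwise gradient converge geometrically in $L^2$, with the stated bound. For every smooth vector field $X$ on $\mathbb R^d$,
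\[
|(v_n,\operatorname{div}X)+(\nabla v_n,X)|=|\ip{[v_n]}{X}|\lesssim|v_n|_{k+n}\|X\|_{L^\infty(\Omega)}\to0 .
\]
Hence the extension of $u$ by zero lies in $H^1(\mathbb R^d)$, so $u\in H^1_0(\Omega)$, and $\nabla u=\lim\nabla v_n$. Finally, $|a_l(v)-\|\nabla v\|^2|\lesssim|v|_l\|v\|_l$ on $V_l$.
\end{proof}

\subsection{From an interpolation that loses energy to an exact one}\label{sec:nash}

Let $S_k:V_k\to V_{k+1}$ be a preliminary interpolation, with energy defect
\[
G_k(v)=a_k(v)-a_{k+1}(S_kv).
\]
Our first three conditions on it are:
\begin{itemize}
\item[(S1)] $S_k$ is local and $G_k\succeq0$.
\item[(S2)] $|v|_k^2+h_k^{-2}\|S_kv-v\|^2\lesssim G_k(v)\lesssim\eta_k(v)^2$.
\item[(S3)] $G_{k+n}(S_{k+n-1}\cdots S_kv)\lesssim\theta^nG_k(v)$ for a fixed $\theta<1$.
\end{itemize}
By Lemma~\ref{limit}, the limit $\Phi_kv=\lim_nS_{k+n-1}\cdots S_kv$ exists and belongs to $H^1_0(\Omega)$. It satisfies $\Phi_{k+1}S_k=\Phi_k$, and $\Phi_k$ is local because $\sum_nh_{k+n}=2h_k$. The energy lost in the limit is
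\begin{equation}\label{total}
Z_k(v)=a_k(v)-\|\nabla\Phi_kv\|^2=\sum_{n\ge0}G_{k+n}(S_{k+n-1}\cdots S_kv),\qquad\text{so}\qquad G_k\le Z_k\lesssim G_k .
\end{equation}

We now reserve room for the oscillations. Fix $r$ such that $rh_k$ exceeds twice the sum of the following lengths: the locality radii of all $S_{k+n}$, $n\ge0$, the radius of the balls in (S1), and three cell diameters of $\T_k$. We call the cells $R\in\T_{k-\ell}$ \emph{macro cells}. Let $R^+$ be the set of cells of $\T_k$ within distance $rh_k$ of $R$, and $R^-$ the set of those in $R$ at distance more than $rh_k$ from $\partial R$. A macro cell contains $2^{d\ell}$ cells, and only $O(2^{(d-1)\ell})$ cells lie within distance $rh_k$ of its boundary. We can thus fix $\ell$, independently of $k$, such that
\begin{equation}\label{room}
\#R^-\ge\tfrac34\,\#R^+ .
\end{equation}
For $k<\ell$ we use the single macro cell $R=\Omega$, with $R^\pm=\T_k$. Let $Y_R$ be the space of functions in $V_{k+1}$ supported on the cells of $R^-$. Our last condition is:
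\begin{itemize}
\item[(S4)] $\|\Phi_{k+1}y\|\gtrsim\|y\|$ for all $y\in Y_R$ and all macro cells $R$.
\end{itemize}

\begin{proposition}\label{nash}
Under (S1)--(S4), there are local operators $P_k$ and $J_k$ satisfying (i) and (ii) of Theorem~\ref{main}. Moreover, there is $\vartheta<1$ such that, for $v\in V_k$, the iterates $v_n=P_{k+n-1}\cdots P_kv$ obey
\begin{equation}\label{decay}
|v_n|_{k+n}+h_{k+n}^{-1}\|v_{n+1}-v_n\|\lesssim\vartheta^nG_k(v)^{1/2}\lesssim\vartheta^n\eta_k(v).
\end{equation}
\end{proposition}

\begin{proof}
Assign each local form in (S1) to a macro cell that meets its ball. This gives $G_k=\sum_RG_R$, where $G_R\ge0$ depends only on $v$ restricted to $R^+$. With $n_R$ the number of unknowns of $V_k$ on $R^+$, we can write $G_R(v)=\sum_{i=1}^{n_R}\lambda_{R,i}(v)^2$, where the linear functionals $\lambda_{R,i}$ depend only on these unknowns. Set
\[
W_R=\bigl\{y\in Y_R:\ a_{k+1}(y,S_kv)=0\ \text{ and }\ (\nabla\Phi_{k+1}y,\nabla\Phi_kv)=0\ \text{ for all }v\in V_k\bigr\}.
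\]
By the choice of $r$, both conditions hold automatically if $v$ vanishes on $R^+$. They therefore amount to at most $2n_R$ linear equations. By \eqref{room} and $d\ge2$, we have $\dim Y_R\ge\frac34\,2^dn_R\ge3n_R$. Hence $W_R$ contains $a_{k+1}$-orthonormal functions $y_{R,1},\dots,y_{R,n_R}$. Define the local operators
\[
C_kv=\sum_R\sum_{i=1}^{n_R}\lambda_{R,i}(v)\,y_{R,i},\qquad P_k=S_k+C_k .
\]
The spaces $W_R$ are $a_{k+1}$-orthogonal to each other and to the range of $S_k$. Thus $a_{k+1}(C_kv)=G_k(v)$, and
\[
a_{k+1}(P_kv)=a_{k+1}(S_kv)+G_k(v)=a_k(v).
\]
Polarization gives exactness.

It remains to show that no energy escapes to infinitely fine scales under repeated interpolation. This is the purpose of the second condition in $W_R$. For $y\in Y_R$, the function $\Phi_{k+1}y$ lies in $H^1_0(R)$, and $\operatorname{diam}R\lesssim h_k$. Using $Z_{k+1}\ge0$, then Friedrichs' inequality and (S4) on each $R$, and then \eqref{inv}, we obtain
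\begin{equation}\label{chain}
G_k(v)=a_{k+1}(C_kv)\ge\|\nabla\Phi_{k+1}C_kv\|^2\gtrsim h_k^{-2}\|C_kv\|^2\gtrsim a_{k+1}(C_kv)=G_k(v).
\end{equation}
The two terms in $\Phi_{k+1}P_kv=\Phi_kv+\Phi_{k+1}C_kv$ have orthogonal gradients. By exactness, \eqref{chain} and \eqref{total},
\[
Z_{k+1}(P_kv)=Z_k(v)-\|\nabla\Phi_{k+1}C_kv\|^2\le\vartheta^2Z_k(v)
\]
with a fixed $\vartheta<1$. Consequently $G_{k+n}(v_n)\lesssim\vartheta^{2n}G_k(v)$. Together with (S2) and \eqref{chain}, this proves \eqref{decay}. The case $n=0$ gives second order accuracy. Finally, put $J_kv=\lim v_n$. This operator is local and satisfies $J_{k+1}P_k=J_k$. Since $a_{k+n}(v_n)=a_k(v)$ for all $n$, Lemma~\ref{limit} gives the rest of (ii).
\end{proof}

\subsection{Every stable method on a convex domain}

In this subsection $\Omega$ is convex, and we drop the index $k$ from $h_k,B_k,Q_k,\eta_k$ when the level is fixed. The domain of the Dirichlet Laplacian is $H^2\cap H^1_0$ \cite[Ch.~3]{Grisvard}. On this space the Miranda--Talenti identity holds:
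\begin{equation}\label{MT}
\|\nabla^2u\|=\|\Delta u\| .
\end{equation}
Since we need equality, we recall the reason. It suffices to show that $\int\operatorname{div}X\operatorname{div}Y=\sum_{i,j}\int\partial_iX_j\,\partial_jY_i$ for $H^1$ fields that are normal to every facet of $\Omega$. Radial truncation reduces this to bounded fields. The faces of codimension two have zero capacity, so cutoffs reduce it further to fields vanishing near these faces. A partition of unity leaves only the cases of $\mathbb R^d$ and of a half space. The first follows by Fourier transformation. The second reduces to the first by odd reflection of the tangential components and even reflection of the normal one.

We use two standard estimates. For $u\in H^2\cap H^1_0$ and $f=-\Delta u$,
\begin{equation}\label{apriori}
\eta_K(Qu)\lesssim h\|\nabla^2u\|_{\omega_K},\qquad \|u-B^{-1}Qf\|_k\lesssim h\|f\| ,
\end{equation}
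where $\omega_K$ is the union of $K$ and its neighbors. The first follows from the Bramble--Hilbert lemma, and the second is the SIPG error estimate \cite{Arnold,ABCM}. For $v\in V_k$, take $f=Bv$. Then $\eta(v)\lesssim\|v-Qu\|_k+\eta(Qu)$ gives
\begin{equation}\label{reg}
\eta(v)\lesssim h\|Bv\| .
\end{equation}
This is a global inequality. It is false patch by patch, since $Bv$ can vanish on a patch where $v$ has jumps. The main step of the proof is that it is nevertheless a sum of local inequalities.

\begin{lemma}\label{sos}
There is a constant $C$ such that $\eta(v)^2\preceq Ch^2\|Bv\|^2$ on $V_k$.
\end{lemma}

\begin{proof}
We smooth $v$ by a local operator that respects the boundary condition, using finite propagation speed as in \cite{CGT}. Choose an even $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and put
\[
\varphi(s)=\int\chi(\sigma)\cos(\sigma s)\,d\sigma,\qquad
\psi(s)=\frac{1-\varphi(s)}{s^2}=\int\chi(\sigma)\int_0^{|\sigma|}(|\sigma|-\sigma')\cos(\sigma's)\,d\sigma'\,d\sigma .
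\]
Let $t=Nh$ with $N\ge1$. With the Dirichlet Laplacian, define $\mathcal M=\varphi(t\sqrt{-\Delta})$ and $\mathcal N=\psi(t\sqrt{-\Delta})$, so that $I-\mathcal M=-t^2\Delta\mathcal N$. Both operators are superpositions of wave propagators for times at most $t$, so they enlarge supports by at most $t$. The functions $\varphi,\psi,s^2\varphi,s^2\psi$ are bounded. By \eqref{MT}, for $g\in L^2$, each of $\zeta=\mathcal Mg$ and $\zeta=\mathcal Ng$ therefore satisfies
\begin{equation}\label{zeta}
\zeta\in H^2\cap H^1_0,\qquad \|\zeta\|+t^2\|\nabla^2\zeta\|\lesssim\|g\| .
\end{equation}
Here and below, multiplicative constants do not depend on $N$ or on the parameter $\varepsilon$ introduced later. The radii in $\preceq$ do.

Put $u=\mathcal Mv$. Partition $\Omega$ into its intersections $\omega$ with a grid of cubes of side $t$. Let $\omega^+$ be the union of the cells within distance $t$ of $\omega$, and write $\eta_{\omega^+}^2=\sum_{K\subset\omega^+}\eta_K^2$. The sets $\omega^+$ have overlap bounded independently of $N$. Let $g$ be supported in $\omega$. With $\zeta=\mathcal Mg$, consistency, \eqref{dual} and \eqref{zeta} give
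\[
(-\Delta u,g)=b_k(v,\zeta)=(Bv,Q\zeta)+b_k(v,\zeta-Q\zeta)\lesssim\bigl(\|Bv\|_{\omega^+}+ht^{-2}\eta_{\omega^+}(v)\bigr)\|g\| .
\]
With $\zeta=\mathcal Ng$, they give
\[
(v-u,g)=t^2b_k(v,\zeta)\lesssim(t^2h^{-1}+h)\,\eta_{\omega^+}(v)\|g\| .
\]
Taking suprema over $g$ and squaring gives inequalities that involve $v$ only near $\omega$. Their sums over $\omega$ are
\begin{equation}\label{two}
h^2\|\Delta u\|^2\preceq Ch^2\|Bv\|^2+CN^{-4}\eta(v)^2,\qquad h^{-2}\|v-u\|^2\preceq CN^4\eta(v)^2 .
\end{equation}

Let $y=v-Qu=Q(v-u)$, which depends locally on $v$. By \eqref{reg} and \eqref{inv}, Lemma~\ref{ims} applies to the form $h^2\bigl(Ch^2\|B\,\cdot\,\|^2-\eta(\cdot)^2\bigr)$. For every $\varepsilon>0$ we get
\[
\eta(y)^2\preceq Ch^2\|By\|^2+\varepsilon h^{-2}\|y\|^2
\preceq Ch^2\|Bv\|^2+C\eta(Qu)^2+\varepsilon h^{-2}\|v-u\|^2 ,
\]
where the second step uses the first estimate in \eqref{inv} on each cell. Moreover, by \eqref{apriori} and the identity \eqref{MT},
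\[
\eta(Qu)^2\preceq Ch^2\|\nabla^2u\|^2=Ch^2\|\Delta u\|^2 .
\]
We insert these bounds and \eqref{two} into $\eta(v)^2\preceq2\eta(y)^2+2\eta(Qu)^2$, and find
\[
\eta(v)^2\preceq Ch^2\|Bv\|^2+C(N^{-4}+\varepsilon N^4)\,\eta(v)^2 .
\]
Choose first $N$ and then $\varepsilon$ so that the last coefficient is at most $1/2$, and subtract that term.
\end{proof}

We can now obtain $S_k$ by smoothing, in the spirit of \cite{VMB}. Let $\tau_k=\tau h_k^2$, with $\tau>0$ fixed so that $X_k=\tau_kB_k$ has its spectrum in $(0,\frac12]$, and put
\[
S_kv=(I-X_k)^mv\in V_k\subset V_{k+1}.
\]
We smooth with $b_k$ because \eqref{double} controls its growth under refinement, which is needed for (S4).

\begin{lemma}\label{caseA}
In case (A), these operators satisfy (S1)--(S4) for a sufficiently large fixed $m$.
\end{lemma}

\begin{proof}
(S1). Write $w=S_kv$, $y=v-w$ and $g=X_kv$. With $q(x)=(1-x)^m$ and $s(x)=\sum_{n=0}^{m-1}(1-x)^n$, we have
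\[
y=s(X_k)g,\qquad \tau_kBw=q(X_k)g,\qquad s\ge mq\ \text{ and }\ q\ge2^{-m}\ \text{ on }[0,\tfrac12].
\]
On $V_k$, the forms $i=a_k-b_k$ and $i'=a_{k+1}-b_k$ are sums of cell terms bounded by jumps, as in \eqref{stable}. Expanding $a_k(w+y)$ gives
\begin{equation}\label{expand}
G_k(v)=a_k(y)+2b_k(w,y)+2i(w,y)+i(w)-i'(w).
\end{equation}
By Young's inequality on each cell, the last three terms together are $\succeq-\gamma|y|_k^2-C|w|_k^2$. Lemma~\ref{sos}, applied to $w$, now gives
\[
G_k(v)\succeq H(g):=a_k(y)-\gamma|y|_k^2+2b_k(w,y)-C_1\tau_k\|Bw\|^2 ,
\]
with $C_1$ independent of $m$. Both $y$ and $\tau_kBw$ are polynomials in $X_k$ applied to $g$, and $b_k(w,y)=(Bw,y)$. Hence $\tau_kH$ is a bounded form in $g$ with coupling distance $O(h)$. If $2m\ge C_1+1$, stability gives
\[
\tau_kH(g)\ge\bigl((2qs-C_1q^2)(X_k)g,g\bigr)\ge4^{-m}\|g\|^2 .
\]
Apply Lemma~\ref{ims} to $\tau_kH-4^{-m}\|\cdot\|^2$ with $\varepsilon=4^{-m}$. This shows $H\succeq0$, and hence $G_k\succeq0$.

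(S2). We have just seen that $G_k(v)\gtrsim h^{-2}\|g\|^2$. The reverse bound follows from \eqref{expand}, \eqref{inv} and $|w|_k\lesssim h\|Bw\|$. By \eqref{inv} and \eqref{reg}, therefore,
\[
G_k(v)\simeq h^2\|Bv\|^2\simeq\eta(v)^2 .
\]
Since $\|S_kv-v\|\le m\|g\|$ and $|v|_k\le\eta(v)$, (S2) follows.

(S3). For any $w\in V_k$, let $f=B_kw$ and $e=w-B_{k+1}^{-1}f$. By \eqref{apriori} on both levels and \eqref{double}, $b_{k+1}(e)\lesssim h_k^2\|f\|^2$. Since $xq(x)^2\le1/(2m)$ on $[0,1]$,
\[
\|B_{k+1}S_{k+1}w\|\le\|f\|+\Bigl(\frac{b_{k+1}(e)}{2m\tau_{k+1}}\Bigr)^{1/2}\le(1+C_2m^{-1/2})\|B_kw\| ,
\]
with $C_2$ independent of $m$. Take $m\ge4C_2^2$. For $n\ge1$, the function $v_n=S_{k+n-1}\cdots S_kv$ lies in $V_{k+n-1}$, and induction gives $\|B_{k+n-1}v_n\|\le(3/2)^{n-1}\|B_kv\|$. By (S2) and \eqref{reg},
\[
G_{k+n}(v_n)\lesssim\eta_{k+n}(v_n)^2\le2\eta_{k+n-1}(v_n)^2\lesssim(9/16)^nh_k^2\|B_kv\|^2\lesssim(9/16)^nG_k(v).
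\]

(S4). Let $v_0=v\ne0$ and $\rho_n=\tau_{k+n}b_{k+n}(v_n)/\|v_n\|^2$. Since $q$ is positive and decreasing, applying $q(X_{k+n})$ does not increase the Rayleigh quotient of $X_{k+n}$. Passing to the next level multiplies the quotient by at most $3/4$, by \eqref{double}. Hence $\rho_n\le\frac12(3/4)^n$. Jensen's inequality for the convex function $q^2$ gives $\|v_{n+1}\|\ge(1-\rho_n)^m\|v_n\|$. Therefore
\[
\|\Phi_kv\|\ge\prod_{n\ge0}\bigl(1-\tfrac12(3/4)^n\bigr)^m\,\|v\|\gtrsim\|v\|
\]
for all $v\in V_k$ and all $k$.
\end{proof}

\subsection{A large penalty on a general domain}

In case (B) we damp the jumps directly, as in the model problem. We need a version of the operator of \cite{VZ} with values in $V^c_{k+1}$. For a cell $K$ and a face $F$ of a simplicial mesh, let $\mathbb M(K)=\mathbb P_{p-2}(K)$ and $\mathbb M(F)=\mathbb P_{p-1}(F)$, with $\mathbb P_{-1}=\{0\}$. On parallelotopes, let both be mapped $\mathbb Q_p$. For $v\in V_k$, these spaces contain $\Delta v|_K$ and $[\nabla v]|_F$.

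\begin{lemma}\label{companion}
For the elements in (B), there is a local $E_k:V_k\to V_{k+1}^c$ with the following properties. The difference $z=v-E_kv$ is orthogonal to $\mathbb M(K)$ on each cell of $\T_k$, its average $\{z\}$ is orthogonal to $\mathbb M(F)$ on each interior face of $\T_k$, and
\begin{equation}\label{zest}
\|z\|_K^2\lesssim h_k\sum_{F\cap\overline K\ne\emptyset}\|[v]\|_F^2 .
\end{equation}
The construction commutes with affine maps.
\end{lemma}

\begin{proof}
Let $X$ be a cell or a face of $\T_k$. Its \emph{bubbles} are the continuous finite element functions of degree $p$ on the once refined $X$ that vanish on $\partial X$. We claim that a polynomial $q\in\mathbb M(X)$ orthogonal to all bubbles is zero.

If $X$ is an edge of a triangle, test with $q$ times the hat function of the midpoint. If $X$ is a triangular or tetrahedral cell, its refinement has an interior edge. The product $\beta\ge0$ of the hat functions of the two endpoints of this edge vanishes on $\partial X$, and we test with $\beta q$.

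If $X$ is a face of a tetrahedron and $p\ge2$, there are three such products $\beta_i$. Each is symmetric under reflection in the midpoint $x_i$ of its edge. The polynomial $q(x)-(-1)^{p-1}q(2x_i-x)$ has degree at most $p-2$ and is orthogonal to $\beta_i\mathbb P_{p-2}$, so it vanishes. Thus $q$ is invariant under the translations $2(x_i-x_j)$, which span the plane. It is therefore constant, and then zero because it is orthogonal to $\beta_1$.

For parallelotopes, the tensor product structure reduces the claim to $X=(-1,1)$. Testing with the bubbles of each half shows that $q$ has at least $p-1$ zeros in each open half. This forces $q=0$ if $p\ge3$. If $p=2$, the odd bubble removes the linear term of $q$. The even part vanishes because $x^2$ has the different means $3/10$ and $1/6$ for the weights $|x|(1-|x|)$ and $1-|x|$.

The claim means that bubbles can match arbitrary moments against $\mathbb M(X)$. Start from the function $O_kv\in V_k^c$ obtained by averaging the values of $v$ at each interior Lagrange node. The difference $v-O_kv$ satisfies \eqref{zest} \cite{KP}. On each interior face, add the bubble of least $L^2$ norm that corrects the face moments, extended by zero values at all other fine Lagrange nodes. Then correct the cell moments in the same way. These steps are affine invariant, and they preserve \eqref{zest} by scaling.
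\end{proof}

\begin{lemma}\label{caseB}
In case (B), there is $\kappa\in[\frac14,\frac12]$ such that $S_k=E_k+\kappa(I-E_k)$ satisfies (S1)--(S4), and $G_k(v)\simeq|v|_k^2$.
\end{lemma}

\begin{proof}
Let $z=v-E_kv$, so that $S_kv=v-(1-\kappa)z$ and $[z]=[v]$. By \eqref{ibp} and the moment conditions, $a^\circ(v,z)=-\ip{\{\nabla z\}}{[v]}$. Also, $a^\circ(z)=\|\nabla z\|^2-2\ip{\{\nabla z\}}{[v]}$. By \eqref{zest}, each cell or face contribution to these expressions is bounded by the nearby jumps. Hence
\[
\pm\bigl(a^\circ(S_kv)-a^\circ(v)\bigr)\preceq C_0|v|_k^2 ,
\]
with $C_0$ independent of $\kappa$ and $\delta_0$. Since $|S_kv|_{k+1}^2=2\kappa^2|v|_k^2\le\frac12|v|_k^2$, we get
\[
(\delta_0/2-C_0)|v|_k^2\preceq G_k(v)\preceq(\delta_0+C_0)|v|_k^2 .
\]
With $\delta_*=\max(\delta_b,2C_0+2)$, this and \eqref{zest} prove (S1)--(S3), with $\theta=1/2$, for every $\kappa\in[\frac14,\frac12]$. The locality radii are those of $E_k$, so the macro cells do not depend on $\kappa$.

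For (S4), let $y\in Y_R$ and define $z_0=y$, $e_n=E_{k+1+n}z_n$ and $z_{n+1}=z_n-e_n$. All $z_n$ have the jumps of $y$. By \eqref{zest} and \eqref{double}, $\|z_n\|+\|e_n\|\lesssim2^{-n/2}\|y\|$. The operators $E_l$ fix $V_l^c$ by \eqref{zest}, so $n$ interpolation steps map $y$ to $\sum_{i<n}\kappa^ie_i+\kappa^nz_n$. Consequently
\[
\Phi_{k+1}y=\sum_{i\ge0}\kappa^ie_i .
\]
This series converges in $L^2$ for $|\kappa|<\sqrt2$, and at $\kappa=1$ its sum is $y$. The $L^2$ Gram determinant of the images of a basis of $Y_R$ is thus real analytic on $(-\sqrt2,\sqrt2)$ and not identically zero. It has finitely many zeros in $[\frac14,\frac12]$.

For $k\ge\ell$, the whole construction takes place inside $R$. By affine invariance, all macro cells on all these levels are copies of a single reference case. Only finitely many levels $k<\ell$ remain. Any $\kappa$ that avoids the zeros of these finitely many determinants gives (S4), with a uniform constant.
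\end{proof}

Proposition~\ref{nash} and Lemmas~\ref{caseA} and~\ref{caseB} prove (i) and (ii) of Theorem~\ref{main}. In case (B), $G_k$ vanishes on $V_k^c$, so \eqref{decay} gives $P_kv=J_kv=v$ there.

\section{Convergence Results and the Role of Corners}

\subsection{The V-cycle}

Exactness makes the subspace correction theory \cite{Xu} available for the rediscretized matrices.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Write $a=a_L$ and $\Pi_k=P_{L-1}\cdots P_k$. By (i), the error operator is $(I-T_0)\cdots(I-T_L)$, where $T_k=\alpha\Pi_kD_k^{-1}\Pi_k^\top A_L$ for $k\ge1$ and $T_0=\Pi_0A_0^{-1}\Pi_0^\top A_L$. By \eqref{stable}, $a_k(\phi)\simeq h_k^{-2}\|\phi\|^2$ for $\phi$ supported in one cell. With $t_k(v)=a(T_kv,v)$, and constants now also depending on $\alpha$ and $\bar\omega$, it follows that
\begin{equation}\label{tk}
t_k(v)^{1/2}\simeq\sup_{\phi\in V_k}\frac{a(v,\Pi_k\phi)}{h_k^{-1}\|\phi\|},\qquad
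T_kv=\Pi_k\phi\ \text{ for some $\phi$ with }h_k^{-2}\|\phi\|^2\simeq t_k(v).
\end{equation}
Let $\eta_k^\circ$ denote $\eta_k$ without the terms in $[v]$. If $w\in V_l$ and $l\le k$, then $[\nabla w]$ is supported on the faces of $\T_l$, and inverse inequalities give
\begin{equation}\label{smooth}
\eta_k^\circ(w)\lesssim2^{-(k-l)/2}h_l^{-1}\|w\| .
\end{equation}

\emph{Interaction of levels.} Let $i\le k$ and $\phi\in V_i$. Write $P_{k-1}\cdots P_i\phi$ as $\phi$ plus the successive increments, and apply \eqref{smooth} to each term. The increments, and the jumps of the sum, are bounded by \eqref{decay}. For a fixed $\mu$ with $\max(\vartheta,2^{-1/2})<\mu<1$, we obtain $\eta_k(P_{k-1}\cdots P_i\phi)\lesssim\mu^{k-i}h_i^{-1}\|\phi\|$. By exactness and \eqref{inv}, for $\phi'\in V_k$,
\[
|a(\Pi_i\phi,\Pi_k\phi')|=|a_k(P_{k-1}\cdots P_i\phi,\phi')|\lesssim\mu^{k-i}\,h_i^{-1}\|\phi\|\,h_k^{-1}\|\phi'\| .
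\]
With \eqref{tk}, this gives $t_k(T_iv)^{1/2}\lesssim\mu^{|k-i|}t_i(v)^{1/2}$ for all $i$ and $k$.

\emph{Stable decomposition.} We use the classical fact \cite{Oswald} that every $u\in V_L^c$ can be written as $u=\sum_{l\le L}u_l$, with $u_l\in V_l^c$ and $\sum_l h_l^{-2}\|u_l\|^2\lesssim\|\nabla u\|^2$. For $v\in V_L$, we apply it to $u=O_Lv$, which satisfies $h_L^{-1}\|v-u\|+\|\nabla u\|\lesssim\|v\|_L$. Put $w_k=\sum_{l\le k}u_l$ for $k<L$ and $w_L=v$. Let $\phi_0=w_0$ and $\phi_k=w_k-P_{k-1}w_{k-1}$, so that $v=\sum_k\Pi_k\phi_k$. By second order accuracy and \eqref{smooth},
\[
h_k^{-1}\|\phi_k\|\lesssim h_k^{-1}\|w_k-w_{k-1}\|+\sum_{l<k}2^{-(k-l)/2}h_l^{-1}\|u_l\| .
\]
Hence $\sum_k h_k^{-2}\|\phi_k\|^2\lesssim a(v)$. Inserting this and \eqref{tk} into $a(v)=\sum_ka(v,\Pi_k\phi_k)$ gives $a(v)\lesssim\sum_kt_k(v)$.

\emph{Contraction.} Let $e_L=v$ and $e_{k-1}=(I-T_k)e_k$ for $k=L,\dots,0$. Since $\bar\omega<2$, we have $a(e_k)-a(e_{k-1})\gtrsim t_k(e_k)$. The identity $v=e_k+\sum_{i>k}T_ie_i$ gives $t_k(v)^{1/2}\lesssim\sum_{i\ge k}\mu^{i-k}t_i(e_i)^{1/2}$. Therefore
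\[
a(v)\lesssim\sum_kt_k(v)\lesssim\sum_kt_k(e_k)\lesssim a(v)-a(e_{-1}),
\]
which is (iii).
\end{proof}

\subsection{Reentrant corners}

If an accurate interpolation does not increase the energy, then the quantity $(f,u_k)$, with $u_k$ the discrete solution, can decrease only slightly under refinement. At a reentrant corner, a stable method can violate this.

\begin{proof}[Proof of Theorem~\ref{corner}]
Take a corner with angle $\pi/\lambda$, where $\frac12<\lambda<1$, and polar coordinates $(\varrho,\phi)$ centered there. Let $u$ be $\varrho^\lambda\sin\lambda\phi$ times a smooth radial cutoff. Then $f=-\Delta u$ is bounded and vanishes near the corner. Write $h=h_k$. Since $|\nabla^ju|\lesssim\varrho^{\lambda-j}$ for $j\le2$, the nodal interpolant $I_ku\in V_k^c$ satisfies
\[
\|\nabla(u-I_ku)\|+\eta_k(I_ku)\lesssim h^\lambda .
\]

Let $b_k$ now be the SIPG form with penalty $\delta_*$, let $u_k$ be its discrete solution, and let $J_k$ be the operator from case (B). For $e=u_k-I_ku$, using $J_kI_ku=I_ku$,
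\[
b_k(e)=(f,e-J_ke)+(\nabla(u-I_ku),\nabla J_ke)\lesssim h^\lambda b_k(e)^{1/2}.
\]
Moreover, $(f,u_k)-\|\nabla u\|^2=b_k(e)-\|\nabla(u-I_ku)\|^2$. Hence
\begin{equation}\label{sing}
\|\nabla(u-u_k)\|+\eta_k(u_k)\lesssim h^\lambda,\qquad |(f,u_k)-(f,u_{k+1})|\lesssim h^{2\lambda}.
\end{equation}

We next show that $\nu=\max_Fh^{-1/2}\|[u_k]\|_F$ satisfies $\nu\simeq h^\lambda$ for large $k$. The upper bound is contained in \eqref{sing}. Let $\omega$ be the union of the triangles that meet the disc of radius $Nh$ around the corner. Then $\|\nabla u\|_\omega\gtrsim(Nh)^\lambda$, with a constant independent of $N$. By \eqref{sing}, we can fix $N$ such that $\|\nabla u_k\|_\omega\ge h^\lambda$ for all large $k$.

For an interior edge $F$ in $\omega$, test the discrete equation with the Crouzeix--Raviart basis function of $F$. Its average has mean one on $F$ and mean zero on all other edges, and $f=0$ on its support. By \eqref{ibp}, $|[\nabla u_k]|\lesssim\nu/h$ on $F$. By the inverse inequality, the same bound holds for the jump of the tangential derivative, and for the tangential derivative itself on boundary edges. The patch $\omega$ consists of boundedly many triangles connected through edges, so $\nabla u_k$ varies by $O(\nu/h)$ on it. The two sides of the corner are not parallel, and therefore $|\nabla u_k|\lesssim\nu/h$ on $\omega$. This gives $h^\lambda\le\|\nabla u_k\|_\omega\lesssim\nu$.

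Now let $F$ be an edge at which the maximum $\nu$ is attained, and put
\[
\xi(v)=\frac1{h\nu}\int_F[v]\cdot[u_k] .
\]
Then $\xi(u_k)=\nu$ and $|\xi(v)|\le h^{-1/2}\|[v]\|_F$. Let $z\in V_k$ represent $\xi$ with respect to $b_k$. We have $b_k(z)\simeq1$, where the lower bound follows by testing with a function on one triangle that has the jump $[u_k]$ on $F$ and vanishes at the opposite vertex. For a fixed $\varepsilon\in(0,1)$, define
\[
a_k(v)=b_k(v)-(1-\varepsilon)\,\xi(v)^2/b_k(z)
\]
for large even $k$, and $a_k=b_k$ otherwise. This family has the form \eqref{form}, and it is stable because $a_k\ge\varepsilon b_k$. For large even $k$, its discrete solution is $\tilde u=u_k+(\varepsilon^{-1}-1)\nu z/b_k(z)$. Since $(f,z)=b_k(u_k,z)=\nu$,
\[
(f,\tilde u)\ge(f,u_k)+c_0(\varepsilon^{-1}-1)h^{2\lambda},\qquad \eta_k(\tilde u)\lesssim\varepsilon^{-1}h^\lambda ,
\]
with $c_0>0$ independent of $\varepsilon$.

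Suppose that $P_k$ is second order accurate and does not increase the energy. The function $u_{k+1}$ maximizes $2(f,\cdot)-b_{k+1}(\cdot)$ over $V_{k+1}$, and $a_k(\tilde u)=(f,\tilde u)$. Hence
\[
(f,u_{k+1})\ge2(f,P_k\tilde u)-b_{k+1}(P_k\tilde u)\ge(f,\tilde u)-C_\varepsilon h^{1+\lambda}.
\]
With \eqref{sing}, this gives $c_0(\varepsilon^{-1}-1)\le C+C_\varepsilon h^{1-\lambda}$, where $C$ does not depend on $\varepsilon$ or on $P_k$. If $\varepsilon$ was chosen small enough, this is false as $k\to\infty$.
\end{proof}

\section{Conclusion}

The mismatch between Galerkin and rediscretized DG operators can be removed by the choice of interpolation. For the 1D model problem, it suffices to move the discontinuity parameter of \cite{GL21} to the coarse nodes and to give it an explicit value. For the Poisson equation on uniformly refined meshes of a convex polytope, every stable family \eqref{form} has an exact interpolation with bounded stencils, and its matrices are those of a nested conforming Galerkin method with local bases. On nonconvex domains, the same is true for SIPG with a large penalty and the elements listed in (B), but it fails for some stable methods on every nonconvex polygon.

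In dimension $d\ge2$ these are structural results. The stencil bound is independent of the level, but the one given by the proof is large, and we have not tracked its dependence on $p$. In case (A) the interpolation itself contains a fixed number of smoothing steps, so Theorem~\ref{main}(iii) does not imply a gain in efficiency over existing cycles. It remains open how small the stencil of an exact interpolation can be in two and three dimensions.

\end{document}
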